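# Sharp Radius Thresholds for Verification of Smooth Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the perturbation radii at which worst-case verification of single hidden layer tanh or sigmoid networks becomes intractable. Let $\nu$ be the dual norm of the gradient at the nominal input, and let $L$ be a curvature bound defined by the weights (Euclidean when $p\le2$). Dvijotham et al. (2018) showed that $\ell_2$ balls of radius below $\nu/(2L)$ can be verified exactly, meaning in time polynomial in the number of digits requested. We prove that the factor $1/2$ cannot be increased unless P = NP, and we find the optimal factor for every fixed rational $p$ and for $p=\infty$. It is $2^{2/p-1}(1-1/p)$ for $1\le p\le2$, and $0$ for $p>2$. For $1<p<2$ there is a second threshold: for every fixed factor below $1$, verification to accuracy $\delta$ takes time polynomial in the input size and $1/\delta$, and at $1$ this is NP-hard. As the factor approaches $1$, our running time exponent has optimal order under the Exponential Time Hypothesis.

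## 1 INTRODUCTION

Verifying a neural network amounts to bounding the largest violation of a specification over a set of inputs. Relaxations give sound bounds cheaply, but usually with no advance guarantee of tightness. Dvijotham et al. (2018) asked when exact verification is efficient, and what error can be promised when it is not.

**Exact verification at small radii.** Their Theorem 3 treats a smooth network with one hidden layer on a Euclidean ball of radius $\epsilon$. If $\epsilon L/\nu<1/2$, a normalized gradient iteration converges linearly to the worst-case input. This leaves open whether another algorithm could reach a larger radius, and what happens in other norms.

**Towards sharp thresholds.** We answer both questions in terms of a fixed bound $\rho$ on $\epsilon L/\nu$. Each entry below is a threshold for $\rho$. The stated running time is achievable below it, and is impossible above it unless P = NP. Here $N$ is the input length and $\delta$ is the accuracy.

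| Running time | $p=1$ | $1<p<2$ | $p=2$ | $2<p\le\infty$ |
|---|---|---|---|---|
| $\mathrm{poly}(N,\log(1/\delta))$ | $0$ | $2^{2/p-1}(1-1/p)$ | $1/2$ | $0$ |
| $\mathrm{poly}(N,1/\delta)$ | $0$ | $1$ | $1/2$ | $0$ |

Our contributions are as follows.

1. The Euclidean radius of Dvijotham et al. is optimal. For $1/2<\rho\le1$, the best polynomial-time error has order $(\rho-1/2)^2\epsilon\nu$, unless P = NP.
2. For $1<p<2$, we give an exact algorithm and a hardness construction that meet at the constant in the table.
3. For the same $p$, we give a fully polynomial approximation scheme for each fixed $\rho<1$. Its exponent has order $(1-\rho)^{-(2p-2)/(2-p)}$, which is optimal under the Exponential Time Hypothesis (ETH).
4. For $p>2$ and $\rho\le1/2$, with $L$ measured in $\ell_p$, the best polynomial-time error has order $\rho^{p/(p-2)}\epsilon\nu$, unless P = NP.

## 2 Related Work

**Hidden convexity on small balls.** The theorem of Dvijotham et al. rests on the convexity principle of Polyak (2003). Uderzo (2013) extends that principle to spaces that include $\ell_p$ for $1<p\le2$, and notes its failure in $\ell_\infty$. Balashov et al. (2019) and Kerdreux et al. (2021) analyze conditional gradient steps on strongly and uniformly convex sets. For $p<2$, the usual argument with the uniform convexity inequality of Ball et al. (1994) reaches $\rho<1-1/p$. Both of our thresholds are larger.

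**Curvature certificates.** Singla and Feizi (2020) derive Hessian bounds and Euclidean certificates with a checkable exactness condition. Entesari and Fazlyab (2026) use higher-order Taylor bounds. Our lower bounds apply to all algorithms, including these.

**Complexity of nonconvex problems.** Verification without a restriction on the radius is NP-hard (Katz et al., 2017). We know of no earlier hardness result that matches a small-radius guarantee. Our two thresholds parallel quadratic programming, where one nonconvex direction gives NP-hardness (Pardalos and Vavasis, 1991) but a bounded number of them permits efficient approximation (Vavasis, 1992). For related problems on $\ell_p$ balls, covering nets give schemes whose exponent grows with $1/\delta$ (Brandão and Harrow, 2015). Our exponent is independent of $\delta$.

We borrow several devices:

- concave overestimation, as in αBB (Androulakis et al., 1995);
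- the "hard case" of the trust region problem (Moré and Sorensen, 1983);
- the extremality of sign vectors for $p>2$, familiar from the $\ell_p$ Grothendieck problem (Kindler et al., 2010);
- the encoding of bit strings in one real number, used in verification by Bournez et al. (2026).

## 3 VERIFICATION AT SMALL RADII

### 3.1 NOTATION

A *network* is a function on $\mathbb R^d$ of the form
$$f(x)=c_0+\sum_i c_i\tanh(W_ix+b_i),$$
with the specification absorbed into the $c_i$. Sigmoid networks give the same functions and the same constants below. Let $\gamma=\max|\tanh''|$ and define the *curvature matrix*
$$M(f)=\gamma\sum_i|c_i|W_i^TW_i,\qquad\text{so that}\qquad -M(f)\preceq\nabla^2f\preceq M(f).$$
Fix $p\in[1,\infty]$, rational or infinite, with conjugate exponent $q$, and put $\bar p=\max(p,2)$. Define
$$\nu=\|\nabla f(x^{nom})\|_q,\qquad L=\max_{\|v\|_{\bar p}\le1}v^TM(f)v .$$
Then $\nabla f$ is $L$-Lipschitz from $\ell_{\bar p}$ to its dual.

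For $p\le2$ we have $L=\lambda_{\max}(M)$, the two-layer bound of Singla and Feizi. It is also the constant of Dvijotham et al., who allow a separate activation for each neuron, once each neuron is rescaled to have output weight $1$ and curvature bound $1$. Without rescaling, their constant is
$$L'=\gamma\,\sigma_{\max}(\mathrm{diag}(c)W)\,\sigma_{\max}(W)\ \ge\ \lambda_{\max}(M).$$

### 3.2 VERIFICATION PROBLEM

Fix $\rho>0$. An instance of $\mathcal V(p,\rho)$ consists of a rational network, nominal input and radius $\epsilon>0$, of total length $N$. We are promised that $\nu>0$ and $\epsilon L\le\rho\nu$. Given $\delta\in(0,1/2]$, the task is to output an interval of length at most $\delta\epsilon\nu$ that contains
$$\mathrm{OPT}=\max_{\|x-x^{nom}\|_p\le\epsilon}f(x).$$

### 3.3 THE RADIUS OF EXACT VERIFICATION

**Theorem 1.** *Let $\rho_*=2^{2/p-1}(1-1/p)$ for $1\le p\le2$, and $\rho_*=0$ for $p>2$. If $\rho<\rho_*$, then $\mathcal V(p,\rho)$ can be solved in time $\mathrm{poly}(N,\log(1/\delta))$. If $\rho>\rho_*$, it cannot, unless P = NP.*

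*Proof.* Sections 5.1 and 5.2 give the algorithm. Section 5.4 gives hardness for $1<p<2$. Hardness for the other $p$ follows from Theorem 3. ∎

For $1<p<2$, the first degeneracy occurs at a maximizer with two equal nonzero coordinates. Section 5.4 turns the single flat direction at such a point into exponentially many nearly tied candidates.

### 3.4 BEYOND THE EXACT RADIUS

When $1<p<2$, the curvature of $|u|^p$ tends to infinity as $u\to0$. If the gradient stays away from zero, the constraint therefore dominates the network's curvature in all but a few large coordinates, and these can be enumerated.

**Theorem 2.** *Let $1<p<2$ and $\alpha=(2p-2)/(2-p)$. There are constants $c_p,C_p>0$ such that:*

*(a) For each fixed $\rho<1$, $\mathcal V(p,\rho)$ can be solved in time $O\big((N/\delta)^{C_p(1-\rho)^{-\alpha}}\big)$.*

*(b) Under ETH, for each fixed $\rho<1$ sufficiently close to $1$, it cannot be solved in time $O\big((N/\delta)^{c_p(1-\rho)^{-\alpha}}\big)$.*

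*(c) Unless P = NP, $\mathcal V(p,1)$ cannot be solved in time $\mathrm{poly}(N,1/\delta)$.*

*Proof.* See Section 5.5. ∎

The other norms have no such intermediate range.

**Theorem 3.** *Define $e=(\rho-1/2)^2$ when $p=2$ and $1/2<\rho\le1$. Define $e=\rho^{p/(p-2)}$ when $2<p\le\infty$ and $0<\rho\le1/2$, with exponent $1$ for $p=\infty$. In both cases there are $c_p,C_p>0$, depending only on $p$, such that an interval of length $C_pe\epsilon\nu$ containing $\mathrm{OPT}$ can be found in polynomial time, while length $c_pe\epsilon\nu$ is NP-hard.*

*For every $\rho>0$, $\mathcal V(1,\rho)$ cannot be solved in time $\mathrm{poly}(N,1/\delta)$ unless P = NP.*

*Proof.* See Section 5.6. ∎

The algorithms use only function values, gradients and the Lipschitz bound $L$. They therefore apply to deep smooth networks for which such a bound is supplied. The lower bounds of Theorems 2 and 3 also hold with $L'$ in place of $L$ (Section 5.3). We do not claim this for the lower bound of Theorem 1 when $1<p<2$, whose weights span exponentially different scales.

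## 4 CONCLUSIONS

Measured against $\nu/L$, the Euclidean guarantee of Dvijotham et al. cannot be extended unless P = NP. Among the $\ell_p$ norms, it has an analogue precisely when $1<p\le2$. For $1<p<2$, specifications with inverse-polynomial margin remain tractable strictly beyond the radius of exact verification. These are worst-case statements, and particular networks may be easier. We leave open exact verification at $\rho=\rho_*$, and the thresholds for $1<p<2$ when curvature is measured in $\ell_p$ instead of $\ell_2$.

## References

- I. Androulakis, C. Maranas, C. Floudas. αBB: A global optimization method for general constrained nonconvex problems. *J. Global Optim.*, 1995.
- M. Balashov, B. Polyak, A. Tremba. Gradient projection and conditional gradient methods for constrained nonconvex minimization. arXiv:1906.11580, 2019.
- K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.
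- P. Berman, M. Karpinski. On some tighter inapproximability results. *ICALP*, 1999.
- O. Bournez, J. Cohen, L. Cohen, A. Wurm. Fractal gadgets for neural networks: The complexity of the narrow regime. arXiv:2610.06092, 2026.
- F. Brandão, A. Harrow. Estimating operator norms using covering nets. arXiv:1509.05065, 2015.
- J. Chen, X. Huang, I. Kanj, G. Xia. Strong computational lower bounds via parameterized complexity. *JCSS*, 2006.
- K. Dvijotham, R. Stanforth, S. Gowal, T. Mann, P. Kohli. A dual approach to scalable verification of deep networks. *UAI*, 2018.
- T. Entesari, M. Fazlyab. Hierarchical end-to-end Taylor bounds for complete neural network verification. arXiv:2605.10621, 2026.
- G. Katz, C. Barrett, D. Dill, K. Julian, M. Kochenderfer. Reluplex: An efficient SMT solver for verifying deep neural networks. *CAV*, 2017.
- T. Kerdreux, A. d'Aspremont, S. Pokutta. Projection-free optimization on uniformly convex sets. *AISTATS*, 2021.
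- G. Kindler, A. Naor, G. Schechtman. The UGC hardness threshold of the $L_p$ Grothendieck problem. *Math. Oper. Res.*, 2010.
- J. Moré, D. Sorensen. Computing a trust region step. *SIAM J. Sci. Stat. Comput.*, 1983.
- P. Pardalos, S. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *J. Global Optim.*, 1991.
- B. Polyak. The convexity principle and its applications. *Bull. Braz. Math. Soc.*, 2003.
- S. Singla, S. Feizi. Second-order provable defenses against adversarial attacks. *ICML*, 2020.
- L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.
- A. Uderzo. On the Polyak convexity principle and its application to variational analysis. arXiv:1303.7443, 2013.
- S. Vavasis. Approximation algorithms for indefinite quadratic programming. *Math. Program.*, 1992.

## 5 APPENDIX

Throughout, $x^{nom}=0$, $\epsilon=1$, $B$ is the unit $\ell_p$ ball, and $|\cdot|$ is the Euclidean norm. In the algorithms we scale $f$ so that $\nu=1/\rho$, which gives $L\le1$. Irrational quantities are computed to polynomially many bits. Slightly increasing $\rho$ provides slack for the rounding. Auxiliary symbols are local to their subsection.

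### 5.1 A GEOMETRIC INEQUALITY

Let $1<p\le2$, $\beta=2/p-1$ and $\nu_*=1/\rho_*=q2^{-\beta}>1$. For $w\ne0$, the maximizer of $\langle w,\cdot\rangle$ on $B$ is $J(w)=\nabla\|w\|_q$. Writing $h=w/\|w\|_q$ and $x=J(w)$, we have
$$x_i=\mathrm{sgn}(h_i)|h_i|^{q-1},\qquad DJ(w)=\frac{q-1}{\|w\|_q}\big(\mathrm{diag}(|h_i|^{q-2})-xx^T\big)\succeq0. \tag{1}$$

**Lemma 1.** *Let $\|h\|_q=1$, and let $\lambda_h$ be the largest eigenvalue of $DJ(h)$. If $|u|\le|J(h)|$, then $\|\lambda_hh+u\|_q\le\nu_*$.*

*Proof.* For $p=2$ this is the triangle inequality, so let $p<2$. Write $x=J(h)$ and $\lambda_h=(q-1)v$. By duality it suffices to show, for $\|z\|_p=1$, that
$$(q-1)v\langle h,z\rangle+|x||z|\le q2^{-\beta}. \tag{2}$$
We may take $h$ and $z$ nonnegative and sorted in decreasing order.

*Reduction to two coordinates.* Put $\pi_i=h_i^q$, $s=\max(\pi_1,1/2)$ and $s'=\max(z_1^p,1/2)$. Define
$$E(s)=s^{1+\beta}+(1-s)^{1+\beta},\qquad V(s)=(1-s)s^\beta+s(1-s)^\beta,$$
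$$A(s,s')=s^{1/q}s'^{1/p}+(1-s)^{1/q}(1-s')^{1/p}.$$
Then $|x|^2=\sum\pi_i^{1+\beta}\le E(s)$, and likewise $|z|^2\le E(s')$. Hölder's inequality gives $\langle h,z\rangle\le A(\pi_1,z_1^p)\le A(s,s')$. The last step holds because $A$ is concave in each argument and attains its maximum $1$ on the diagonal.

We claim that $v\le V(s)$. The number $v$ is the top eigenvalue of $\mathrm{diag}(\pi_i^\beta)-xx^T$. If $\pi_1\le1/2$, then $v\le2^{-\beta}=V(1/2)$.

Otherwise suppose that $v>V(s)\ge(1-s)^\beta$, and let $y$ be an eigenvector, so that $(\pi_i^\beta-v)y_i=x_i\langle x,y\rangle$. We have $\langle x,y\rangle\neq0$, since otherwise $y$ would be supported on the first coordinate and orthogonal to $x$. The matrix annihilates $h$, so $\langle h,y\rangle=0$. This reads
$$\frac{s}{s^\beta-v}=\sum_{i\ge2}\frac{\pi_i}{v-\pi_i^\beta}\in\Big[0,\ \frac{1-s}{v-(1-s)^\beta}\Big].$$
Rearranging gives $v\le V(s)$, a contradiction.

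*Three scalar bounds.* Write $s=(1+a)/2$ and $s'=(1+b)/2$, with $a,b\in[0,1]$. The binomial series of $2^\beta E(s)$ in $a^2$ has positive coefficients and sums to $2^\beta$ at $a=1$. Moreover
$$2^\beta-1\le\beta\ln2+\beta^2(1-\ln2)\le k_0:=\beta(3+\beta)/4.$$
Hence
$$1+\tfrac12\beta(1+\beta)a^2\le2^\beta E(s)\le1+k_0a^2. \tag{3}$$
Next, $2^\beta(V(s)+E(s))=(1+a)^\beta+(1-a)^\beta\le2-\beta(1-\beta)a^2$. Therefore
$$2^\beta V(s)\le1-X,\qquad X=\tfrac12\beta(3-\beta)a^2. \tag{4}$$
Finally, with $m=s/p+s'/q$, the weighted AM–GM inequality gives
$$\partial_s\partial_{s'}A\ge\frac1{pq}\Big(\frac1m+\frac1{1-m}\Big)\ge\frac4{pq}.$$
On the diagonal, $A=1$ and $\partial_{s'}A=0$. Integrating twice and using $1/(pq)=(1-\beta^2)/4$ gives
$$A(s,s')\le1-Y,\qquad Y=\tfrac18(1-\beta^2)(a-b)^2. \tag{5}$$

*Conclusion.* Put $\theta=1-(1-\beta^2)/8$, so that $1-(1-X)(1-Y)\ge\theta X+Y$. By (3)–(5) and $2|x||z|\le E(s)+E(s')$, inequality (2) follows from
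$$2(q-1)(\theta X+Y)\ge k_0(a^2+b^2).$$
Since $q-1=(1+\beta)/(1-\beta)$, the left side equals $k_1a^2+k_2(a-b)^2$, where
$$k_1=\frac{\theta\beta(1+\beta)(3-\beta)}{1-\beta},\qquad k_2=\frac{(1+\beta)^2}4.$$
The difference of the two sides is a quadratic form in $(a,b)$. Its $b^2$ coefficient is $k_2-k_0=(1-\beta)/4>0$, and its determinant is
$$(k_1+k_2-k_0)(k_2-k_0)-k_2^2=\frac{\beta(1-\beta)}{16}\Big[6+9\beta+\beta^2-\tfrac12(1+\beta)^2(3-\beta)\Big].$$
The subtracted term is at most $6$, so the form is positive semidefinite. ∎

### 5.2 PROOF OF THEOREM 1: THE ALGORITHM

Let $\nu>\nu_*$ and $g=\nabla f(0)$. For $\tau\in[0,1]$ and $x\in B$, define
$$w_\tau(x)=g+\tau(\nabla f(x)-g),\qquad \Phi_\tau(x)=J(w_\tau(x)).$$
Since $q\ge2$, we have $\|w_\tau(x)\|_q\ge\nu-1>0$. Every maximizer $x^\star$ of $f$ is a fixed point of $\Phi_1$. We follow fixed points from $\tau=0$ to $\tau=1$.

*Every fixed point is attracting.* Let $x=\Phi_\tau(x)$, and write $w=w_\tau(x)=\lambda h$ with $\lambda=\|w\|_q$. Then $g=\lambda h+u$, where $|u|\le|x|=|J(h)|$.

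The function $\ell\mapsto\|\ell h+u\|_q$ is convex and $1$-Lipschitz. It is at most $\nu_*$ at $\ell=0$ and, by Lemma 1, at $\ell=\lambda_h$. It equals $\nu$ at $\ell=\lambda$. Hence $\lambda\ge\lambda_h+\nu-\nu_*$. As $\lambda_h\le q-1$,
$$\|DJ(w)\|_{2\to2}=\frac{\lambda_h}{\lambda}\le\frac{q-1}{q-1+\nu-\nu_*}<1.$$

By (1), $DJ$ is Hölder continuous on $\{\|w\|_q\ge(\nu-1)/2\}$, with constant $\mathrm{poly}(d)$. So there are a constant $\theta<1$ and a radius $r\ge1/\mathrm{poly}(d)$ such that $J$ is $\theta$-Lipschitz within distance $2r$ of every such $w$.

*Continuation.* Let $x$ be a fixed point of $\Phi_\tau$, and let $|\tau'-\tau|\le(1-\theta)r/2$. For $y\in B$ we have $|w_{\tau'}(y)-w_\tau(x)|\le|\tau'-\tau|+|y-x|$. Thus $\Phi_{\tau'}$ is $\theta$-Lipschitz on $\{y\in B:|y-x|\le r\}$, and it maps $\{y\in B:|y-x|\le r/2\}$ into itself. It therefore has a fixed point within $r/2$ of $x$.

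Take a grid $0=\tau_0<\dots<\tau_m=1$ with at most this spacing and $m=\mathrm{poly}(d)$. Going backwards from $x^{(m)}=x^\star$, we obtain fixed points $x^{(j)}$ of $\Phi_{\tau_j}$ with consecutive distances at most $r/2$. Necessarily $x^{(0)}=J(g)$.

The algorithm starts at $J(g)$. From any point of $B$ within $r/2$ of $x^{(j)}$, iterating $\Phi_{\tau_{j+1}}$ converges to $x^{(j+1)}$ at rate $\theta$. A constant number of iterations per grid point suffices to track the sequence. A further $O(\log(d/\delta))$ iterations of $\Phi_1$ determine $f(x^\star)$ to the required accuracy. ∎

### 5.3 BUILDING BLOCKS FOR THE LOWER BOUNDS

**Linear and quadratic terms.** We allow networks to contain linear terms, which contribute nothing to $M$, and terms $\frac12a\langle v,x\rangle^2$, which contribute $|a|vv^T$. To justify this, take $b_0$ with $\tanh''(b_0)=-\gamma$. As $\tau\to0$,
$$\frac{\tanh(\tau u)}{\tau}=u+O(\tau^2|u|^3),$$
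$$\frac{2\tanh b_0-\tanh(b_0+\tau u)-\tanh(b_0-\tau u)}{2\gamma\tau^2}=\frac{u^2}2+O(\tau^2u^4).$$
These networks have curvature $\gamma\tau$ and $1$ respectively. Taking $\tau$ small and rounding all parameters gives a rational network. With polynomially many bits, this changes $M$, $\nabla f(0)$ and the values on $B$ by at most any prescribed $2^{-\mathrm{poly}}$. Every construction below leaves enough slack for this.

**Passing from $L$ to $L'$.** The constructions for Theorems 2 and 3 need only inverse-polynomial accuracy, so their parameters can be polynomially bounded. Split neuron $i$ into $\lceil|c_i|/\bar c\rceil$ identical copies that share its output weight equally. The new network has
$$L'\le\lambda_{\max}(M)+\gamma\bar c\sum_i|W_i|^2,$$
where the sum runs over the original neurons. Since $\lambda_{\max}(M)\le L$, an inverse-polynomial $\bar c$ transfers these lower bounds to $L'$.

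**Encoding a graph.** Let $G$ have $n$ vertices, $m$ edges and independence number $\iota$. For $0<\zeta<1/2$, let $s(v)=\frac12\big(1+\tanh(10v\ln(1/\zeta))\big)$ and
$$H(u)=\sum_is(u_i-\tfrac56)-\sum_{ij\in G}s(u_i+u_j-\tfrac76).$$

**Lemma 2.** *For all $u\in\mathbb R^n$, $H(u)\le\iota+\zeta(n+m)$. If $I$ is independent and $\|u-\mathbf 1_I\|_\infty\le1/20$, then $H(u)\ge|I|-\zeta(n+m)$.*

*Proof.* We have $s(v)\le\zeta$ for $v\le-1/20$, and $s(v)\ge1-\zeta$ for $v\ge1/20$. This gives the second claim. For the first, let $I=\{i:u_i>2/3\}$ span $m_I$ edges. Then $H(u)\le|I|-m_I+\zeta(n+m)$, and $|I|-m_I\le\iota$. ∎

Unless stated otherwise we take $\zeta=1/(10(n+m))$. The error in Lemma 2 is then $1/10$, and $M(H)$ and $\nabla H$ are polynomially bounded.

**Lemma 3.** *Fix a polynomial in one or two variables and a compact box. For each $Z$ one can construct, in time $\mathrm{poly}(Z)$, a network that approximates the polynomial on the box with error $e^{-\Omega(Z)}$. Its size and parameters are bounded by $\mathrm{poly}(Z)$.*

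*Proof.* The polynomial is a linear combination of a constant and powers $v^j$ of linear forms with $|v|\le1$ on the box. Choose a rational $b$ with $\tanh^{(j)}(b)\ne0$. The function $w\mapsto\tanh(b+wv)$ is analytic and bounded by $2$ on $|\mathrm{Im}\,w|\le1$.

Let $\sum_k\ell_k(w)\tanh(b+w_kv)$ be its interpolant at $Z$ Chebyshev points $w_k\in[-1,1]$. For bounded analytic functions on a fixed neighborhood of $[-1,1]$, such interpolants and each fixed derivative converge geometrically (Trefethen, 2013, Chapters 8 and 21). Hence, uniformly for $|v|\le1$,
$$\sum_k\ell_k^{(j)}(0)\tanh(b+w_kv)=\tanh^{(j)}(b)\,v^j+O(e^{-\Omega(Z)}).$$
The Lagrange polynomials $\ell_k$ are $O(\log Z)$ on $[-1,1]$. Markov's inequality then bounds $|\ell_k^{(j)}(0)|$ by $\mathrm{poly}(Z)$. ∎

### 5.4 PROOF OF THEOREM 1: HARDNESS FOR $1<p<2$

Fix $\rho>\rho_*$ and a graph on $n$ vertices, with $n$ large.

**A maximizer with a flat direction.** Choose a constant $t\in(1/2,2^{-1/p})$ with $\rho\,qt\,2^{1/q}>1$. This is possible because $q2^{1/q-1/p}=1/\rho_*$. Define $t_0>0$ by $2t^p+2nt_0^p=1$, and put $\lambda=(q-1)t^{2-p}$. The input $x$ has coordinates $x_1,x_2$ and $y_i^+,y_i^-$ for $1\le i\le n$. Let
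$$Q(x)=qt(x_1+x_2)-x_1x_2+\lambda t_0^{p-1}\sum_{i,\pm}y_i^\pm .$$
Writing $-x_1x_2=\frac14(x_1-x_2)^2-\frac14(x_1+x_2)^2$ gives $M(Q)\preceq I$. Let $Q^\star$ be the value of $Q$ at $(t,t,t_0,\dots,t_0)$. Then
$$Q^\star-Q(x)=D_0(x_1,x_2)+\sum_{i,\pm}D(y_i^\pm)+\frac\lambda p(1-\|x\|_p^p), \tag{6}$$
where
$$D(y)=\frac\lambda p\big(|y|^p-t_0^p-pt_0^{p-1}(y-t_0)\big),\qquad D_0=t^2\big(\Lambda(1,1)-\Lambda(x_1/t,x_2/t)\big),$$
$$\Lambda(a,b)=q(a+b)-ab-\frac{q-1}p(|a|^p+|b|^p).$$
The function $D$ is convex with minimum $0$ at $t_0$. Put $K=D''(t_0)=(t/t_0)^{2-p}\in[1,\mathrm{poly}(n)]$.

We claim that $D_0\ge0$ on $B$. Since $1/t<q$, it suffices to show that $(1,1)$ maximizes $\Lambda$ on $[-q,q]^2$. On this square, replacing a coordinate by its absolute value does not decrease $\Lambda$. For $a\in[0,q]$, put $w=(q-a)/(q-1)$. Maximizing over $b\ge0$ gives
$$\varphi(a)=qa-\frac{q-1}pa^p+\frac{q-1}qw^q.$$
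Here $\varphi(1)=\Lambda(1,1)$, $\varphi'(1)=0$ and $\varphi''(a)=w^{q-2}-a^{p-2}$. Weighted AM–GM gives $w^{q-1}a\le1$. As $2-p=(q-2)/(q-1)$, this says $\varphi''\le0$, which proves the claim.

Taylor expansion shows that the direction $(1,-1)$ is flat:
$$D_0=\tfrac12(x_1+x_2-2t)^2+O\big(|x_1-t|^3+|x_2-t|^3\big). \tag{7}$$

**Extracting bits.** Let $T(u)=2T_{100}(u/3)$, where $T_{100}$ is the Chebyshev polynomial of degree $100$. Then $|T|\le2$ on $[-3,3]$. Since $100/15>2\pi$, $T$ maps each of $[0.9,1.1]$ and $[-1.1,-0.9]$ onto $[-2,2]$.

Call a quantity *negligible* if its absolute value is $e^{-\Omega(n^2)}$. Lemma 3 with $Z=n^2$ gives networks $Y_1(v,u')$ and $Y_2(u')$ that approximate $vT(u')$ and $T(u')^2/2$, with negligible error for $|v|\le1$ and $|u'|\le3$. Let $\Gamma=\mathrm{poly}(n)\ge1$ bound their values everywhere, as well as the norms of their curvature matrices.

Choose $R$ and then $1/\kappa$ to be sufficiently large polynomials in $n$. In particular, $R\ge5\Gamma$ and $\kappa R\Gamma\le1/16$. Any negligible quantity is $o(\kappa^{2n+1})$. Define
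$$\Psi(u,u')=R\,Y_1(u/R,u')-Y_2(u').$$
Then $|\Psi|\le2R\Gamma$ everywhere, $M(\Psi)\preceq\mathrm{diag}(\Gamma/R,\,2R\Gamma)$, and
$$\tfrac12u^2-\Psi(u,u')=\tfrac12(u-T(u'))^2+\text{negligible}\qquad(|u|\le R,\ |u'|\le3). \tag{8}$$
Let $\Pi(u)=1+\frac12\tanh(n^2(u-\frac52))-\frac12\tanh(n^2(u+\frac52))$. This function is nonnegative, negligible on $[-2,2]$, and at least $1/2$ outside $[-3,3]$.

Set $\omega=2^{-n^2}$ and introduce the affine coordinates
$$u_0^\pm=u_0=\frac{x_1-x_2}{2\omega},\qquad u_i^\pm=\pm\frac{y_i^\pm-t_0}{\omega\kappa^i}.$$
With $u^+=(u_1^+,\dots,u_n^+)$, the instance is
$$f=Q+K\omega^2\Big[-\kappa\Pi(u_0)+\sum_{\pm}\sum_{i=1}^n\kappa^{2i}\Psi(u_i^\pm,u_{i-1}^\pm)+\kappa^{2n+1}H\Big(\frac{u^++\mathbf 1}2\Big)\Big].$$

**The promise.** The added terms have curvature matrix of norm
$$O\big(K(\Gamma/R+\kappa^2R\Gamma+\kappa\,\mathrm{poly}(n))\big)=o(1),$$
where the polynomial comes from $\Pi$ and $H$ and does not depend on $\kappa$. Their gradient is negligible. Thus $L\le1+o(1)$ and $qt2^{1/q}-o(1)\le\nu=O(1)$. So $L<\rho\nu$ for large $n$.

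**Upper bound on OPT.** Taylor's theorem for $|u_i^\pm|\le R$, and monotonicity of $D$ beyond that range, give
$$D(y_i^\pm)\ge K\omega^2\kappa^{2i}\big(\tfrac12\min(|u_i^\pm|,R)^2-\text{negligible}\big).$$
We claim that, for all real $u_0,\dots,u_n$,
$$\frac\kappa2\Pi(u_0)+\sum_{i=1}^n\kappa^{2i}\Big[\tfrac12\min(|u_i|,R)^2-\Psi(u_i,u_{i-1})\Big]\ge-\text{negligible}. \tag{9}$$
If all $|u_i|\le3$, this follows from (8). Otherwise let $j$ be the first index with $|u_j|>3$. By (8), the terms before $j$ are nonnegative up to negligible errors. The terms after $j$ sum to at least $-4R\Gamma\kappa^{2j+2}\ge-\kappa^{2j+1}/4$. The term at $j$ compensates for this:

- If $j=0$, it is at least $\kappa/4$.
- If $j\ge1$ and $|u_j|\le R$, it is at least $\kappa^{2j}/4$ by (8), since $|T(u_{j-1})|\le2$.
- If $j\ge1$ and $|u_j|>R$, it is at least $\kappa^{2j}(R^2/2-2R\Gamma)\ge\kappa^{2j}$.

Adding (9) for the two signs, and using (6) and Lemma 2, we get
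$$\mathrm{OPT}\le Q^\star+K\omega^2\kappa^{2n+1}\big(\iota+\tfrac1{10}+o(1)\big).$$

**Lower bound on OPT.** Let $I$ be a maximum independent set. Put $\sigma=2\cdot\mathbf 1_I-\mathbf 1$ and $\sigma_0=1$. Start from $u_n=\sigma_n$ and go backwards, choosing $u_{i-1}$ within $1/10$ of $\sigma_{i-1}$ with $T(u_{i-1})=u_i$. Set
$$y_i^\pm=t_0\pm\omega\kappa^iu_i,\qquad x_1=t+a+\omega u_0,\qquad x_2=t+a-\omega u_0.$$
At $a=0$, the first-order changes in $\|x\|_p^p$ cancel in pairs. So some $a=O(\omega^2\mathrm{poly}(n))$ gives $\|x\|_p=1$.

At this point $D_0/\omega^2$ is negligible by (7), and $\Pi(u_0)$ is negligible. By (8), each $D(y_i^\pm)$ cancels its $\Psi$ term up to a negligible multiple of $K\omega^2$. Equation (6) and Lemma 2 now give
$$\mathrm{OPT}\ge Q^\star+K\omega^2\kappa^{2n+1}\big(\iota-\tfrac1{10}-o(1)\big).$$
Solving this polynomial-size instance with $\delta=2^{-O(n^2)}$ therefore determines $\iota$. ∎

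### 5.5 PROOF OF THEOREM 2

#### 5.5.1 The algorithm

We may assume $\rho\ge1/2$, so that $\nu=1+\eta$ with $1-\rho\le\eta\le1$.

*An exact reformulation.* Put $\kappa=(2-p)/8$ and
$$P(x)=\tfrac1p(\eta+1-\|x\|_\infty)(1-\|x\|_p^p),\qquad F=f+\kappa P.$$
We claim that $f+2\kappa P\le\mathrm{OPT}$ on $B$. Since $P$ vanishes on the boundary, it suffices to exclude an interior maximizer.

Let $\|x\|_p<1$ and $m=1-\|x\|_\infty$. Then $|x|\le(1-m)^{1-p/2}\le1-(1-p/2)m$, so
$$\|\nabla f(x)\|_q\ge\nu-|x|\ge\eta+(1-p/2)m.$$
Also $(1-\|x\|_p^p)/p\le1-\|x\|_p\le m$. Hence the one-sided derivatives of $P$ along $\ell_p$ unit vectors are at most $\eta+2m$ in absolute value. Along $J(\nabla f(x))$, the derivative of $f+2\kappa P$ is at least $(1-2\kappa)\eta>0$. This proves the claim.

It follows that on $B$,
$$f\le F\le\mathrm{OPT},\qquad f\ge2F-\mathrm{OPT}. \tag{10}$$
Since $\|\nabla f\|_q\le3$ on $B$, the function $F$ is also $4$-Lipschitz in $\ell_p$.

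*Concave slices.* For a nonempty coordinate set $S$ and $z\in\mathbb R^S$ with $\|z\|_p\le1$, put
$$\lambda=\kappa(\eta+1-\|z\|_\infty),\qquad\theta=((p-1)\lambda)^{1/(2-p)}.$$
The *slice* of $(S,z)$ is
$$\{x\in B:\ x_S=z,\ \ |x_i|\le\min(\theta,\|z\|_\infty)\text{ for }i\notin S\}.$$
On the slice, $F=f+\frac\lambda p(1-\|x\|_p^p)$. The function $\frac\lambda p|u|^p-\frac12u^2$ is convex on $[-\theta,\theta]$, and $f-\frac12|x|^2$ is concave. So $F$ is concave on the slice.

In its free coordinates, the slice lies between an $\ell_p$ ball and a cube of the same radius. The ellipsoid method therefore maximizes $F$ on it to accuracy $\delta/4$ in polynomial time.

*Few coordinates suffice.* Given $x\in B$, define $\lambda$ and $\theta$ from $\|x\|_\infty$. Let $S$ contain a largest coordinate and every $i$ with $|x_i|>\theta$. Then $x$ lies in the slice of $(S,x_S)$, and
$$|S|-1\le\frac{1-\|x\|_\infty^p}{\theta^p}\le\frac{p\lambda}{\kappa\theta^p}=O_p(\lambda^{-\alpha})=O_p(\eta^{-\alpha}).$$

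Enumerate all $S$ up to this size, and all $z$ whose entries are multiples of $\delta/(16d)$. There are $(d/\delta)^{O_p(\eta^{-\alpha})}$ such slices. Rounding a maximizer of $f$ towards zero shows that one of them contains a point with $F\ge\mathrm{OPT}-\delta/4$. So the best point $\hat x$ found has $F(\hat x)\ge\mathrm{OPT}-\delta/2$. By (10), $\mathrm{OPT}\in[f(\hat x),f(\hat x)+\delta]$. This proves (a).

#### 5.5.2 The lower bounds

Let
$$\chi(u)=\frac{2\tanh1-\tanh(1+u)-\tanh(1-u)}{2\gamma}.$$
This network is even and bounded, has curvature $1$, is $O(u^2)$ at zero, and is positive for large $u$. So $\chi(u)/u^p$ attains a maximum $A>0$ over $u>0$, say at $u_*$. By analyticity, $u_*$ is a simple zero of some derivative of this ratio. Bisection therefore computes it in time polynomial in the number of bits.

Given $k\le n$, choose $s>0$ such that $t=su_*$ and $\lambda=pAs^{2-p}$ satisfy $kt^p=\lambda/4$. Solving for $s$ shows that $\lambda$ is a constant multiple of $k^{-1/\alpha}$. Assume $k$ is large enough that $\lambda\le1$. Put $a=(1-\lambda/4)^{1/p}$, and on $\mathbb R^{1+n}$ define
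$$Q(x_0,y)=(a+\lambda a^{p-1})x_0-\tfrac12x_0^2+\sum_{i=1}^ns^2\chi(y_i/s).$$
Then $M(Q)=I$.

The function $Q+\frac\lambda p(1-\|x\|_p^p)$ dominates $Q$ on $B$ and is separable. Its $x_0$ part is concave and stationary at $a$. Each $y_i$ part is nonpositive and vanishes at $0$ and $t$. Since $a^p+kt^p=1$, the maximum $Q^\star$ of $Q$ on $B$ is attained at $(a,t\mathbf 1_I)$ for every set $I$ of size $k$.

Let $f=Q+\mu H(y/t)$, where $\mu=1/\mathrm{poly}(n)$ makes the added curvature at most $\lambda/8$. We have $\nu\ge a+\lambda a^{p-1}\ge1+\lambda/2$, so
$$\frac L\nu\le\frac{1+\lambda/8}{1+\lambda/2}\le1-\frac\lambda4.$$
By Lemma 2, $\mathrm{OPT}\ge Q^\star+\mu(k-\frac1{10})$ if $\iota\ge k$, and $\mathrm{OPT}\le Q^\star+\mu(k-\frac9{10})$ otherwise. We can thus decide whether $\iota\ge k$ with $N/\delta\le n^{O_p(1)}$, where the exponent is independent of $k$. Letting $k$ be part of the input proves (c).

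For (b), take the largest $k$ with $\lambda\ge8(1-\rho)$. Then $k=\Theta_p((1-\rho)^{-\alpha})$ and $L<\rho\nu$. Under ETH there is $c>0$ such that, for every sufficiently large fixed $k$, deciding $\iota\ge k$ is impossible in time $O(n^{ck})$. This is the standard grouping argument (see Chen et al., 2006): split a 3-coloring instance on $v$ vertices into $k$ groups, and form the conflict graph of their at most $k3^{\lceil v/k\rceil}$ proper colorings. Part (b) follows. ∎

### 5.6 PROOF OF THEOREM 3

#### 5.6.1 The algorithms

*Case $p=2$.* The function $f+\frac12(1-|x|^2)$ is concave. Its maximum $U\ge\mathrm{OPT}$ on $B$ can therefore be approximated efficiently. Let $\hat x$ attain it, and put $r=|\hat x|$. If $r=1$, then $U=\mathrm{OPT}$. Otherwise $\nabla f(\hat x)=\hat x$, which gives $\nu\le2r$ and
$$f(\hat x/r)\ge f(\hat x)+r(1-r)-\tfrac12(1-r)^2=U-(1-r)^2.$$
Hence $U-\mathrm{OPT}\le(1-\nu/2)^2\le4(\rho-1/2)^2$.

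*Case $2<p<\infty$.* Start at $x^0=0$, and let $x^{k+1}$ maximize $\langle\nabla f(x^k),\cdot\rangle$ on $B$. This is the $\ell_p$ form of the iteration of Dvijotham et al. Let $x^\star$ maximize $f$, and put $e_k=\|x^k-x^\star\|_p$.

Clarkson's inequality gives $\|(x+y)/2\|_p\le1-\|x-y\|_p^p/(p2^p)$ for $x,y\in B$. Since $\|\nabla f\|_q\ge\nu/2$ on $B$, and $x^\star$ is stationary,
$$\frac{\nu}{p2^p}e_{k+1}^p\le\langle\nabla f(x^k)-\nabla f(x^\star),\,x^{k+1}-x^\star\rangle\le e_ke_{k+1}.$$
With $s=(p2^p/\nu)^{1/(p-2)}$, this says $e_{k+1}/s\le(e_k/s)^{1/(p-1)}$. After a number of steps depending only on $p$ and $\rho$, we have $e_k,e_{k+1}\le2s$. Then
$$\mathrm{OPT}-f(x^{k+1})\le\langle\nabla f(x^{k+1})-\nabla f(x^k),\,x^\star-x^{k+1}\rangle+\tfrac12e_{k+1}^2\le10s^2,$$
which is $O_p(\rho^{p/(p-2)}\nu)$.

*Case $p=\infty$.* Linearization gives $|\mathrm{OPT}-f(0)-\nu|\le1/2=\rho\nu/2$.

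#### 5.6.2 The lower bounds

There is $\zeta_0>0$ such that estimating $\iota$ within $\zeta_0n$ is NP-hard on graphs of maximum degree three (Berman and Karpinski, 1999). For $p\ge2$, use Lemma 2 on these graphs with $\zeta=\zeta_0/10$. For a sufficiently large absolute constant $C$, the network
$$H_t(y)=\frac{t^2}{C}H\Big(\frac{y/t+\mathbf 1}2\Big)$$
has $M(H_t)\preceq I$, and its partial derivatives are bounded by $t$.

Suppose that $Q(x_0,y)$ attains its maximum $Q^\star$ on $B$ at all points $(a,t\sigma)$ with $\sigma\in\{\pm1\}^n$. By Lemma 2, the maximum of $f=Q+\mu H_t$ satisfies
$$\Big|\frac{C(\mathrm{OPT}-Q^\star)}{\mu t^2}-\iota\Big|\le\frac{\zeta_0n}4.$$
So it is NP-hard to estimate $\mathrm{OPT}$ within a small constant multiple of $\mu t^2n$. It remains to choose $Q$ and $\mu$ with $L<\rho\nu$, $\nu\le3$ and $\mu t^2n=\Omega_p(e)$.

*Case $p=2$.* Put $\Delta=\rho-1/2$, $a=1-\Delta/2$, $nt^2=1-a^2$ and $\mu=\Delta/2$. Take
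$$Q=2ax_0-\tfrac12x_0^2+\tfrac12|y|^2.$$
On $B$ we have $Q\le a^2+\frac12-(x_0-a)^2$, with equality on the sphere, so $Q$ has the required maximizers. Moreover $L\le1+\Delta/2$, $\rho\nu\ge2a\rho\ge1+\Delta$, $\nu\le3$ and $\mu t^2n\ge\Delta^2/4$.

*Case $2<p<\infty$.* Put
$$r=(\rho/8)^{1/(p-2)},\quad t=rn^{-1/p},\quad a=(1-r^p)^{1/p},\quad\lambda=a^{1-p}\in[1,2],\quad\mu=\lambda t^{p-2}.$$
Take $Q=x_0+\frac\mu2|y|^2$. The separable function $Q+\frac\lambda p(1-\|x\|_p^p)$ is maximized at the points $(a,t\sigma)$, which lie on the sphere. Moreover $L\le2\mu n^{1-2/p}\le\rho/2$, $1\le\nu\le1+\lambda r^{p-1}\le3$ and $\mu t^2n=\lambda r^p$.

*Case $p=\infty$.* Take $Q=x_0$, $a=t=1$ and $\mu=\rho/(2n)$. Then $L\le\rho/2$, $1\le\nu\le2$ and $\mu t^2n=\rho/2$.

*Case $p=1$.* Return to $\zeta=1/(10(n+m))$. The function $Q=x_0+\sum_iy_i$ attains its maximum $1$ on $B$ at $(1-|I|/n,\mathbf 1_I/n)$ for every set $I$. Let $f=Q+\mu H(ny)$, where $\mu=1/\mathrm{poly}(n)$ makes $L\le\rho/2$. Then $1\le\nu\le\mathrm{poly}(n)$ and $|\mathrm{OPT}-1-\mu\iota|\le\mu/10$. Inverse-polynomial accuracy therefore determines $\iota$. ∎
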